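# A Lindeberg–Feller theorem for integrated rotated Gaussian approximation

Claude

*Autonomous unpublished manuscript*

## Summary

Integrated rotated Gaussian approximation replaces a projected nuisance term by a Gaussian vector. Its accuracy has been justified by averaging over a random design. This article asks for which individual designs it is accurate. For smooth independent priors, the answer is a Lindeberg condition on the posterior covariance: no single nuisance coefficient may be appreciably correlated with the projected term. The condition is necessary when the coefficients share a non-Gaussian prior. It is sufficient when the projected term has fixed dimension and bounded autocorrelation time under a posterior sampler, and the latter holds for every design if the prior is strongly log-concave. For such priors, conditioning on a few coefficients restores Gaussianity in any design. Examples show that correlations between columns can point to the wrong split of the coefficients, and that enlarging the block of interest can ruin an accurate approximation.

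## 1. Introduction

Let the data follow the linear model
$$y=X\beta+Z\alpha+\sigma\epsilon,\qquad \epsilon\sim N(0,I_n),\tag{1}$$
where $\beta\in\mathbb R^p$ is of interest and $\alpha\in\mathbb R^q$ is a nuisance parameter. Take an orthogonal matrix $(M,S)$ such that $M$ and $X$ have the same column space, and set
$$V=M^T(Z\alpha+\sigma\epsilon),\qquad R=S^Ty.$$
Then $M^Ty=M^TX\beta+V$, while $R$ is free of $\beta$. The nuisance parameter therefore affects inference on $\beta$ only through the conditional distribution $\Pi(V\mid R)$. The integrated rotated Gaussian approximation of van den Boom et al. (2021) replaces this distribution by a Gaussian with matching moments.

The entries of $\alpha$ are dependent given $R$, so the classical central limit theorem does not apply. Those authors instead bound the error on average over a Gaussian matrix $Z$ drawn independently of $X$. This leaves out confounding, which is a main reason to adjust for $Z$. It also cannot compare different ways of splitting a given design into $X$ and $Z$, as is needed in variable selection. Their supplement tries rules based on correlations between columns and finds little difference among them.

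We ask what decides the accuracy for a given pair $(X,Z)$. Let $\rho_k^2$ be the part of the variance of $\alpha_k$ that $V$ explains linearly after conditioning on $R$. Under the conditions of Corollary 1, the expected error tends to zero if and only if $\max_k\rho_k\to0$. Second moments, which the method needs in any case, thus determine whether it works.

The bounds are non-asymptotic. They assume no randomness or incoherence of the design and no relation between $n$ and $q$. The main bound does not require a spectral gap for the posterior.

## 2. A Lindeberg condition for the posterior

### 2.1. Notation and assumptions

The matrices $X$ and $Z$ are fixed, $X$ has rank $p<n$, and $\alpha$, $\beta$ and $\epsilon$ are a priori independent. We write $D(\cdot\,\|\,\cdot)$ for Kullback–Leibler divergence, and $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The Poincaré constant of a distribution is the least $\kappa$ such that $\operatorname{var}(f)\le\kappa E|\nabla f|^2$ for all smooth $f$.

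**Assumption 1.** The $\alpha_k$ are independent with densities $e^{-\phi_k}$, where $\phi_k\in C^3(\mathbb R)$. For some $K\ge1$, the Poincaré constants of these densities, $|\phi_k''|$ and $|\phi_k'''|$ are all at most $K$.

Section 3 covers common priors, including those with point masses. Put $x=(\alpha,\epsilon)\in\mathbb R^d$ and $A=(Z,\sigma I_n)$. The density of $x$ is proportional to $e^{-\Phi}$, where $\Phi(x)=\sum_k\phi_k(x_k)$ and $\phi_k(t)=t^2/2$ for $k>q$. Given $R=r$, the vector $x$ lies in a translate of $\mathcal H=\ker(S^TA)$. Let $P$ be the orthogonal projection onto $\mathcal H$, and let $\kappa(r)$ be the Poincaré constant of $\Pi(x\mid R=r)$.

### 2.2. Description of the criterion

Write $\Gamma(r)=\operatorname{cov}(V\mid R=r)$ and
$$\Delta(r)=D\big[\Pi(V\mid R=r)\,\big\|\,N\{E(V\mid R=r),\Gamma(r)\}\big].$$
This is the worst-case error of the resulting approximate posterior $\hat\Pi(\beta\mid y)$:
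$$\Delta(r)=\sup_{\Pi(\beta)}E\big[D\{\Pi(\beta\mid y)\,\|\,\hat\Pi(\beta\mid y)\}\mid R=r\big].$$
Indeed, the chain rule, as in Theorem 1 of van den Boom et al. (2021), shows that the expectation equals $\Delta(r)$ minus the divergence between the exact and approximate laws of $M^Ty$ given $R=r$. If $M^TX\beta\sim N(0,\lambda I_p)$, convexity bounds the subtracted term by $\operatorname{tr}\Gamma(r)/\lambda$, and $\lambda$ is arbitrary. Estimating the two moments adds a divergence between two Gaussians to $\Delta(r)$.

With $c_k(r)=\operatorname{cov}(V,\alpha_k\mid R=r)$, define
$$\rho_k(r)^2=c_k(r)^T\Gamma(r)^{-1}c_k(r),\qquad \Lambda(r)=\frac1p\sum_{k=1}^q\rho_k(r)^4.\tag{2}$$
These can be computed from the design and $\operatorname{cov}(\alpha\mid R=r)$. Under a flat prior on $\beta$, the number $\rho_k(r)^2$ is the posterior variance of $\alpha_k$ times its squared multiple correlation with $\beta$.

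Bars refer to data generated from the prior. Let $\bar\Delta=E\Delta(R)$, $\bar\Gamma=E\Gamma(R)$ and $\bar c_k=Ec_k(R)$, and define $\bar\rho_k$ and $\bar\Lambda$ by inserting $\bar\Gamma$ and $\bar c_k$ in (2). By (S2) below,
$$\sum_k\bar\rho_k^2\le Kp,\qquad \bar\Lambda\le K\max_k\bar\rho_k^2.\tag{3}$$

Finally, let $T_t$ be the semigroup of the Langevin sampler
$$dx_t=-P\nabla\Phi(x_t)\,dt+2^{1/2}P\,dW_t,\tag{4}$$
which preserves each $\Pi(x\mid R=r)$. The standardized residual and its integrated autocorrelation time are
$$e=\bar\Gamma^{-1/2}\{V-E(V\mid R)\},\qquad \bar\tau=\frac1p\int_0^\infty E(e^TT_te)\,dt.$$
Always $\bar\tau\le\sup_r\kappa(r)$. However, $\bar\tau$ involves only $p$ functions and is averaged over the data. It measures the Monte Carlo effort needed to estimate $E(V\mid R)$.

### 2.3. Relation to other work

The analysis of van den Boom et al. (2021) rests on Diaconis & Freedman (1984) and Reeves (2017), whose results describe most projections and cannot certify a given one. Sáenz & Sur (2026) show that posterior marginals are Gaussian tilts of a strongly log-concave prior when the design has independent Gaussian entries.

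For fixed designs, Lee et al. (2025) prove posterior central limit theorems in a mean-field regime. There the squared off-diagonal entries in each row of the Gram matrix must sum to $o(q^{-1/2})$, which for a white noise design means $q\ll n^{2/3}$. Fang et al. (2025) treat high-temperature spin models, with bounds that involve all external fields. We know of no earlier necessary and sufficient condition for arbitrary designs. Unlike Sáenz & Sur and Lee et al., we do not derive formulas for the limiting moments.

The proofs use the covariance representation of Helffer & Sjöstrand (1994), applied to central limit theorems by Naddaf & Spencer (1997). They also use the variational bound on Fisher information of Ball et al. (2003) and second-derivative estimates in the spirit of Chatterjee (2009). The main step is a flow of vector fields whose mean is held at the vector of posterior covariances. Projecting out the mean in this way goes back to Mori (1965); see also Bourgain (2018). The conditioning in Theorem 4 is a version of correlation rounding (Raghavendra & Tan, 2012). Standard facts on diffusions and functional inequalities are in Bakry et al. (2014).

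## 3. Examples of priors on $\alpha$

### 3.1. Log-concave priors

Suppose that $\phi_k''\ge c_0$ with $c_0\le1$, and let $\lambda_0$ be the least eigenvalue of $Z^TSS^TZ/\sigma^2$. Every $(a,b)\in\mathcal H$ satisfies $|b|^2\ge\lambda_0|a|^2$, so the Hessian of $\Phi$ on $\mathcal H$ is at least $(c_0+\lambda_0)/(1+\lambda_0)$. If this is positive, the Brascamp–Lieb inequality gives
$$\kappa(r)\le\frac{1+\lambda_0}{c_0+\lambda_0}\quad\text{for every }r.\tag{5}$$
Thus $\bar\tau$ is bounded over all designs when the prior is strongly log-concave, meaning $c_0>0$. When $c_0=0$, it is bounded over designs with $\lambda_0$ bounded away from zero.

### 3.2. Continuous spike-and-slab priors

A mixture of two centred Gaussians (George & McCulloch, 1993) satisfies Assumption 1, because its log density differs from a quadratic by a Schwartz function. Let $\psi\ge1$ bound both variances. The usual Gibbs sampler alternates between $x$ and the mixture labels $\ell$. If $e^{(0)},e^{(1)},\ldots$ are the values of $e$ along this chain at stationarity, then
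$$\bar\tau\le\frac\psi p\sum_{j\ge0}E\big(e^{(0)T}e^{(j)}\big).$$
To see this, fix a coordinate $e_a$. Its integrated Langevin autocovariance is $\sup_f\{2E(e_af)-E|P\nabla f|^2\}$. Its summed Gibbs autocovariance is the same supremum with $E\operatorname{var}(f\mid\ell,R)$ as the penalty. The Gaussian Poincaré inequality bounds this penalty by $\psi E|P\nabla f|^2$.

### 3.3. Point masses and non-smooth priors

Some noise can be moved into the prior, as in Bauerschmidt & Bodineau (2019). If $s>0$ and $s\|Z\|\le\sigma$, write
$$\sigma\epsilon=sZ\epsilon'+(\sigma^2I_n-s^2ZZ^T)^{1/2}\epsilon''$$
with independent standard Gaussian $\epsilon'$ and $\epsilon''$. Take $x=(\alpha+s\epsilon',\epsilon'')$ and change $A$ accordingly. This leaves $(V,R)$ and $\Delta$ unchanged.

A spike-and-slab prior with a point mass now becomes the prior of §3.2. Any log-concave prior, such as the Laplace, now satisfies Assumption 1: it stays log-concave, and the derivative bounds follow because $\alpha_k$ given $\alpha_k+s\epsilon'_k$ is $s^{-2}$-strongly log-concave. Inequality (5) still holds. Theorems 1–3 use only that $A$ has full row rank, so they apply with $\alpha+s\epsilon'$ in place of $\alpha$.

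## 4. Analysis of the approximation for a fixed design

### 4.1. Sufficiency

Below, $C$ and $c$ are positive constants that do not depend on $n$, $p$, $q$, $\sigma$ or the design.

**Theorem 1.** *Under Assumption 1, every design with $\bar\Lambda<1$ and $\bar\tau<\infty$ satisfies*
$$\bar\Delta\le Cp\left\{\frac{\bar\tau}{\log(1/\bar\Lambda)}+\bar\Lambda^{1/4}\right\},$$
*where $C$ depends only on $K$. Every design with $\sup_r\kappa(r)\le\kappa^*<\infty$ satisfies*
$$\bar\Delta\le Cp\,\bar\Lambda^{c},$$
*where $C$ and $c$ depend only on $K$ and $\kappa^*$.*

The first bound uses the Poincaré inequality of the prior alone, and it allows a multimodal posterior. With §3.2, it says that for fixed $p$ the approximation can fail in only two ways. Either some coefficient is correlated with $V$, or the Gibbs sampler is itself inefficient at estimating the mean of $V$.

### 4.2. Necessity

The converse needs no assumption on mixing or on $p$.

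**Theorem 2.** *Let the $\alpha_k$ have a common non-Gaussian density $\pi_0$ satisfying Assumption 1. For each $\varepsilon>0$ there is a $\delta>0$, depending only on $\varepsilon$ and $\pi_0$, such that every design with $\bar\Delta\le\delta$ has $\max_k\bar\rho_k\le\varepsilon$.*

Combining the two theorems with (3) answers the question of §1.

**Corollary 1.** *Fix $p$ and a prior as in Theorem 2. Along any sequence of designs with bounded $\bar\tau$,*
$$\bar\Delta\to0\quad\text{if and only if}\quad\max_k\bar\rho_k\to0.$$
*If the prior is strongly log-concave, this holds along every sequence of designs.*

When $p=1$ and $S^TZ=0$, the number $\bar\rho_k^2$ is proportional to the share of $\operatorname{var}(V)$ due to the $k$th summand. Corollary 1 is then an entropic form of the classical Lindeberg–Feller theorem.

### 4.3. Accuracy for the observed data

The data need not come from the prior, or from model (1).

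**Theorem 3.** *Under Assumption 1, every design and every $r$ with $\kappa(r)\le\kappa^*$ satisfy $\Delta(r)\le Cp\,\Lambda(r)^c$, where $C$ and $c$ depend only on $K$ and $\kappa^*$.*

For a strongly log-concave prior, this covers all designs and all data. The Poincaré constant of any log-concave distribution is at most a universal multiple of the norm of its covariance (Bizeul et al., 2026). For log-concave priors, the hypothesis on $\kappa(r)$ is therefore also a condition on second moments. Section 5.3 shows that it cannot be dropped in general.

### 4.4. Designs that fail the condition

For $\gamma\subset\{1,\ldots,q\}$, let $\bar\Delta_\gamma$ be the value of $\bar\Delta$ when one conditions on $(R,\alpha_\gamma)$ instead of $R$.

**Theorem 4.** *Let Assumption 1 hold with $\phi_k''\ge c_0>0$. For every design and every integer $m\ge1$, there is a set $\gamma$ of at most $m$ indices, not depending on the data, such that*
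$$\bar\Delta_\gamma\le Cp\left\{\frac pm\log\left(1+\frac{K\|M^TZ\|^2}{\sigma^2}\right)\right\}^{c},$$
*where $C$ and $c$ depend only on $K$ and $c_0$.*

By convexity, the same bound holds for the expected divergence of $\Pi(V\mid R)$ from a mixture of Gaussians indexed by $\alpha_\gamma$. However large $q$ is, the non-Gaussian part of the nuisance term is carried by a few coefficients.

## 5. Applications to particular designs

In this section $\sigma=1$, and the coefficients have a common non-Gaussian prior satisfying Assumption 1.

### 5.1. Correlations between columns can mislead

Let
$$y_0=\beta+m^{-1/2}\sum_{k=1}^m\alpha_k+\epsilon_0,\qquad y_k=\alpha_k+m^{-1/2}\alpha_0+\epsilon_k\quad(k=1,\ldots,m).$$
The cosine between any two columns is at most $m^{-1/2}$, and the column of $\alpha_0$ is orthogonal to $X$. Here $R=(y_1,\ldots,y_m)$ and
$$E(V\mid R,\alpha_0)=m^{-1/2}\sum_k g(y_k-m^{-1/2}\alpha_0),\qquad g(t)=E(\alpha_1\mid\alpha_1+\epsilon_1=t).$$

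By the Cramér–Rao inequality, a density whose negative logarithm has second derivative at most $K+1$ has variance at least $(K+1)^{-1}$. This bounds from below both $g'$, which is a conditional variance, and $\operatorname{var}(\alpha_0\mid R)$. Hence $\operatorname{cov}(V,\alpha_0\mid R)\le-(K+1)^{-2}$. As $\bar\Gamma\le K+1$, we obtain $\bar\rho_0^2\ge(K+1)^{-5}$. By Theorem 2, the error stays bounded away from zero as $m\to\infty$.

Now move $\alpha_0$ into $\beta$. Symmetry and (3) give $\bar\rho_k^2\le2K/m$, so the error tends to zero for a strongly log-concave prior. The approximation is repaired by moving the one column that is orthogonal to $X$.

### 5.2. A larger block can be worse

One might expect that treating more coefficients exactly can only help. Let
$$y_0=\theta_0+m^{-1/2}\sum_{k=1}^m\theta_k+\epsilon_0,\qquad y_k=\theta_k+\theta_k'+\epsilon_k\quad(k=1,\ldots,m),$$
with one further observation of pure noise, and generate the data from the prior.

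**Proposition 1.** *There is a strongly log-concave prior for which, as $m\to\infty$, the total variation error in the posterior of $\theta_0$ tends in probability to zero if $\beta=\theta_0$ and to one if $\beta=(\theta_0,\ldots,\theta_m)$.*

The larger block separates the correlated pairs $(\theta_k,\theta_k')$, and the resulting biases accumulate.

### 5.3. Theorem 3 needs a mixing condition

**Proposition 2.** *For $\phi_k(t)=t^2/2-5\cos t+\text{constant}$, there are designs and values $r$, with $p=1$, along which $\Lambda(r)\to0$ but $\Delta(r)$ stays bounded away from zero.*

## 6. Discussion

The results suggest splitting a design so that coefficients with large posterior correlation stay together. Checking this requires the off-diagonal entries of $\operatorname{cov}(\alpha\mid R)$. An isotropic covariance estimate would not detect the failure in §5.1.

Several questions remain open. The exponent $c$ is not optimized, and Theorem 2 gives no rate. We do not know whether the condition on $\bar\tau$ can be removed from Corollary 1, since Proposition 2 uses atypical data. The constant $K$ grows for very sparse priors, and heavy-tailed priors such as the horseshoe are not covered.

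## Supplementary material

### S1. Proof of Theorems 1 and 3

For Theorem 1, let $\mu$ be the prior of $x$ on $F=\mathbb R^d$, and put $\kappa=K$. For Theorem 3, let $\mu=\Pi(x\mid R=r)$, let $F$ be its affine support, and put $\kappa=\kappa^*$. In both cases $\mu$ has density proportional to $e^{-\Phi}$ on $F$ and Poincaré constant at most $\kappa$.

Expectations are under $\mu$, and $\nabla$ differentiates along $F$. We write $\Delta,\Gamma,\rho_k,\Lambda,\tau$ for the barred quantities computed under $\mu$, and define $e$ likewise. Assume $\tau<\infty$ and $\kappa(R)\le\kappa^*$, allowing $\kappa^*=\infty$ in the first case.

A *field* is a map $w:F\to\mathcal H$. Let $\mathcal W$ be the class of bounded $C^1$ fields with bounded derivative. With $G=\operatorname{diag}\{\phi_k''(x_k)\}$, define
$$\delta w=w^T\nabla\Phi-\operatorname{tr}\nabla w,\qquad Q(w)=E\|(\nabla w)P\|_F^2+E(w^TGw).$$
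Integration by parts, justified by mollification and cut-off, gives for $w\in\mathcal W$
$$E(f\,\delta w)=E(w^T\nabla f),\qquad E(\delta w)^2=E\operatorname{tr}\{(\nabla w)^2\}+E(w^TGw)\le Q(w).\tag{S1}$$
The first identity holds on each level set of $R$, so $f$ need only be smooth along $\mathcal H$.

For $g\in\mathcal H$, let $\ell_g=g^T\{x-E(x\mid R)\}$. Put
$$\Sigma=E\operatorname{cov}(x\mid R),\qquad U=PA^TM\Gamma^{-1/2},\qquad B=\Sigma U=E(xe^T).$$
Let $u_a$ and $v_a$ be the columns of $U$ and $B$. They lie in $\mathcal H$, and $e_a=\ell_{u_a}$. For $k\le q$, the $k$th row of $B$ has norm $\rho_k$. Moreover,
$$U^TB=I_p,\qquad \|B\|^2\le\kappa,\qquad\|U\|^2\le K.\tag{S2}$$
The first relation says that $E(ee^T)=I_p$, and the second then follows from $\Sigma\preceq\kappa I_d$. For the third, (S1) gives $|g|^2=E(\ell_g\,\delta g)\le(g^T\Sigma g)^{1/2}K^{1/2}|g|$ for $g\in\mathcal H$, so $U^TU\preceq KU^T\Sigma U$.

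For fields $w_1,\ldots,w_p$, form the $d\times dp$ matrix $J=(\nabla w_1,\ldots,\nabla w_p)$. Set $h=(E\|J\|_4^4)^{1/4}$, where $\|J\|_4=\|JJ^T\|_F^{1/2}$ is the Schatten 4-norm.

**Lemma S1.** *If $w_a\in\mathcal W$ and $Ew_a=v_a$ for each $a$, then*
$$\Delta\le\sum_a\{Q(w_a)-1\}+K\kappa(1+K\kappa)\,p^{1/2}h^2.$$

*Proof.* Let $f_a=U^T(w_a-v_a)$ and $w_a'=w_a-Bf_a$. By (S2), $U^Tw_a'$ is identically the $a$th basis vector. Applying (S1) to functions of $(e,R)$ shows that $-E(\delta w_a'\mid e,R)$ is the $a$th logarithmic derivative of the density of $e$ given $R$.

The Gaussian logarithmic Sobolev inequality states that $D\{f\,\|\,N(0,I_p)\}\le\frac12\int|\nabla\log f(z)+z|^2f(z)\,dz$. Moment matching minimizes the divergence over Gaussians, so Jensen's inequality yields
$$\Delta\le\frac12\sum_aE(\delta w_a'-e_a)^2\le\sum_a\{E(\delta w_a-e_a)^2+Q(Bf_a)\}.$$

As $E(e_a\,\delta w_a)=u_a^Tv_a=1$, the first term in braces is at most $Q(w_a)-1$. As $Ef_a=0$, the Poincaré inequality gives $Q(Bf_a)\le\kappa(1+K\kappa)E\|\nabla f_a\|_F^2$. Finally,
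$$\sum_a\|\nabla f_a\|_F^2=\operatorname{tr}(UU^TJJ^T)\le Kp^{1/2}\|J\|_4^2.\qquad\square$$

We construct the fields by solving
$$w_{a,t}=v_a-\int_0^tT_{t-s}\{PGw_{a,s}-E(PGw_{a,s})\}\,ds,\tag{S3}$$
where $T_t$ acts coordinatewise. The derivative of the solution of (4) with respect to its starting point satisfies $\partial_t\nabla x_t=-PG(x_t)\nabla x_t$. Hence
$$\nabla T_tw(x)=E\{\nabla w(x_t)\nabla x_t\mid x_0=x\},\qquad\|\nabla x_t\|\le e^{Kt}.\tag{S4}$$
Since $G$ is bounded with bounded continuous derivative, Picard iteration gives a solution of (S3) in $\mathcal W$, with bounds that are locally uniform in $t$. Invariance of $\mu$ gives $Ew_{a,t}=v_a$. Write $J_t$ and $h(t)$ for the corresponding $J$ and $h$.

**Lemma S2.** *With $b=K\{2+(5\kappa)^{1/2}\}$, we have $h(t)\le e^{bt}(p\Lambda)^{1/4}$.*

*Proof.* First let $f$ be a bounded $C^1$ vector-valued function with bounded derivative and mean zero. Put $m_1=(E|f|^4)^{1/2}$ and $m_2=\kappa(E\|\nabla f\|_F^4)^{1/2}$. The Poincaré inequality for $|f|^2$ and for $f$ gives $m_1^2\le4m_1m_2+m_2^2$, so $m_1\le5m_2$.

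Let $\omega_{k,s}\in\mathbb R^p$ collect the $k$th coordinates of $w_{1,s},\ldots,w_{p,s}$. For $k\le q$ its mean has norm $\rho_k$, and $\|\nabla\omega_{k,s}\|_F^2=(J_sJ_s^T)_{kk}$. The preceding inequality and Minkowski's inequality give
$$\Big(E\sum_{k\le q}|\omega_{k,s}|^4\Big)^{1/4}\le(p\Lambda)^{1/4}+(5\kappa)^{1/2}h(s).\tag{S5}$$

The derivative of $PGw$ is $PG\nabla w$ plus the restriction of $P\operatorname{diag}\{\phi_k'''(x_k)w_k\}$ to directions along $F$. Place the $p$ diagonal matrices arising from $w_{1,s},\ldots,w_{p,s}$ side by side. The result has singular values $|\phi_k'''|\,|\omega_{k,s}|$, which vanish for $k>q$.

Now differentiate (S3), in which the subtracted mean is constant. Use (S4), (S5), Jensen's inequality and invariance of $\mu$ to obtain
$$h(t)\le K\int_0^te^{K(t-s)}\big[\{1+(5\kappa)^{1/2}\}h(s)+(p\Lambda)^{1/4}\big]\,ds.$$
The right-hand side, $H(t)$ say, satisfies $H(0)=0$ and $H'\le bH+K(p\Lambda)^{1/4}$. Gronwall's inequality completes the proof. $\square$

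**Lemma S3.** *Let $\tau_a=\int_0^\infty E(e_aT_te_a)\,dt$. Then $Q(w_{a,t})-1\le\tau_a\,t^{-1}e^{-t/\kappa^*}$ for $t>0$.*

*Proof.* Let $L$ be the self-adjoint generator of $T_t$, whose Dirichlet form is $E|P\nabla f|^2$. On square-integrable fields, $\mathcal A=-L+PG$ is self-adjoint with form $Q$. It is non-negative by (S1).

For linear $f$, differentiating along the flow as in (S4) gives the Helffer–Sjöstrand relation $P\nabla T_tf=e^{-t\mathcal A}P\nabla f$. Since $T_t$ fixes functions of $R$,
$$-\frac d{dt}E(\ell_{g'}T_t\ell_g)=E(g'^Te^{-t\mathcal A}g)\qquad(g,g'\in\mathcal H).\tag{S6}$$
Thus, if $\nu_g$ is the spectral measure of $\ell_g$ for $-L$, the constant field $g$ has spectral measure $\lambda\,\nu_g(d\lambda)$ for $\mathcal A$.

The measure $\nu_{u_a}$ has mass one and $\int\lambda^{-1}d\nu_{u_a}=\tau_a<\infty$. Therefore $w^*=\int_0^\infty e^{-t\mathcal A}u_a\,dt$ converges in $L^2$, and
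$$\mathcal Aw^*=u_a,\qquad E|w^*|^2=\tau_a,\qquad Q(w^*)=1.$$
Since $\nu_{u_a}$ has no atom at zero, $T_te_a\to0$ in $L^2$. Integrating (S6) then gives $g'^TEw^*=E(\ell_{g'}e_a)$, so $Ew^*=v_a$.

Equation (S3) is the integral form of $\partial_tw=-\mathcal Aw+E(PGw)$. Taking means in $\mathcal Aw^*=u_a$ shows that $w^*$ is a stationary solution. Hence $z_t=w_{a,t}-w^*$ equals $e^{-t\mathcal A_0}z_0$, where $\mathcal A_0$ is the non-negative self-adjoint operator with form $Q$ on mean-zero fields. The field $\mathcal Aw^*$ is constant and so is orthogonal to $z_t$. Using $\lambda e^{-\lambda t}\le t^{-1}$,
$$Q(w_{a,t})-1=Q(z_t)\le t^{-1}E|z_{t/2}|^2.$$
As $E|z_{t/2}|^2\le E|z_0|^2\le\tau_a$, this proves the lemma when $\kappa^*=\infty$.

If $\kappa^*<\infty$, every $\nu_g$ is supported in $[1/\kappa^*,\infty)$. The spectral subspace of $\mathcal A$ for this interval thus contains all constant fields. It then contains $w^*$ and
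$$w_{a,t}=e^{-t\mathcal A}v_a+\int_0^te^{-(t-s)\mathcal A}E(PGw_{a,s})\,ds.$$
Consequently $\partial_tE|z_t|^2=-2Q(z_t)\le-2E|z_t|^2/\kappa^*$, and $E|z_{t/2}|^2\le\tau_ae^{-t/\kappa^*}$. $\square$

*Proof of Theorems 1 and 3.* For every $t>0$, the three lemmas give
$$\Delta/p\le\tau\,t^{-1}e^{-t/\kappa^*}+K\kappa(1+K\kappa)\,e^{2bt}\Lambda^{1/2}.$$
If $\Lambda=0$, let $t\to\infty$. If $0<\Lambda<1$, take $t=\log(1/\Lambda)/(8b)$, which yields the first bound of Theorem 1.

When $\kappa^*<\infty$, we have $\tau\le\kappa^*$. For $\Lambda\le1/2$, the same choice of $t$ then gives $\Delta\le Cp\Lambda^c$ with $c=\min\{1/4,1/(8b\kappa^*)\}$. For $\Lambda>1/2$, take $t=1$ and use $\Lambda\le\kappa^2$, which follows from (S2). $\square$

### S2. Proof of Theorem 2

We may assume that $\pi_0$ has mean zero. The problem reduces to two dimensions.

Let $\alpha\sim\pi_0$ be independent of a random vector $\omega\in\mathbb R^2$, and put $(\xi,\vartheta)=\omega+b\alpha$ for a fixed $b\in\mathbb R^2$ with $|b|\le1$. Call this model *$m$-regular* if $E|\omega|^4\le m$ and $(\xi,\vartheta)$ has a density $f$ such that $\log f(z)+K|z|^2/2$ is convex. Let $\Delta'$ be the expected divergence of $\Pi(\xi\mid\vartheta)$ from the Gaussian with the same moments, and let $\rho'=E\operatorname{cov}(\alpha,\xi\mid\vartheta)$.

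**Lemma S4.** *For all $m,\varepsilon>0$ there is a $\delta'>0$ such that every $m$-regular model with $\Delta'\le\delta'$ has $|\rho'|\le\varepsilon$.*

*Proof.* Take $m$-regular models with $\Delta_j'\to0$. It suffices to find a subsequence along which $\rho_j'\to0$.

Convexity gives $f_j(z+z')\ge f_j(z)\exp(g^Tz'-K|z'|^2/2)$ for some $g$ depending on $j$ and $z$. Integrating over $z'$ shows that $f_j\le K/(2\pi)$. The convex functions $\log f_j+K|z|^2/2$ are thus locally uniformly bounded above. By tightness, their maxima over some fixed ball are bounded below, so a subsequence converges locally uniformly. We may also assume that $b_j\to b$ and that $\omega_j\to\omega$ in distribution. Then $f_j\to f$ in $L^1$, where $f$ is the positive continuous density of $\omega+b\alpha$ and has the same convexity property.

By Pinsker's inequality, along a further subsequence, almost every section $f(\cdot,t)$ is an $L^1$ limit of multiples of Gaussian densities. It is therefore such a multiple itself. By continuity,
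$$-\log f(s,t)=a_2(t)s^2+a_1(t)s+a_0(t)$$
for all $s$ and $t$, with $a_2>0$ almost everywhere.

For each $s$, this expression minus $Kt^2/2$ is concave in $t$. Dividing by $s^2$ and letting $s\to\infty$ shows that $a_2$ is concave. Being non-negative on $\mathbb R$, it is constant. Removing that term, dividing by $|s|$ and letting $s\to\pm\infty$ shows that $a_1$ is affine.

Hence, in the limit model, some $\zeta=\xi-l_0-l_1\vartheta$ is centred, Gaussian and independent of $\vartheta$. By the theorem of Cramér (1936), an independent summand of a Gaussian variable is Gaussian or constant. Since $(b_1-l_1b_2)\alpha$ is such a summand of $\zeta$, we have $b_1=l_1b_2$.

In the $j$th model,
$$\rho_j'=(b_{j1}-l_1b_{j2})\operatorname{var}(\alpha)-E_j\{\alpha E_j(\zeta\mid\vartheta)\}.$$
The first term tends to zero. By $L^1$ convergence and the moment bound,
$$E_j|E_j(\zeta\mid\vartheta)|\le\iint|s-l_0-l_1t|\,|f_j-f|\,ds\,dt\to0.$$
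The variables $E_j(\zeta\mid\vartheta)$ have bounded fourth moments, so they also tend to zero in $L^2$. The second term therefore tends to zero. $\square$

*Proof of Theorem 2.* Fix $k$ and use the notation of §S1, with $\mu$ the prior. Choose a unit vector $c$ such that $\bar\rho_k=E(\alpha_kc^Te)$, and put $u=Uc/|Uc|$. As $p<n$, there is a unit vector $a\perp\mathcal H$ such that $\mathcal H+\mathbb Ra$ contains the $k$th coordinate vector.

Let $\xi=u^Tx$ and $\vartheta=a^Tx$, and let $R'$ be the projection of $x$ onto $(\mathcal H+\mathbb Ra)^\perp$. Observing $R$ is equivalent to observing $(\vartheta,R')$. Also $(\xi,\vartheta)=\omega+(u_k,a_k)\alpha_k$, where $(\omega,R')$ is independent of $\alpha_k$.

The function $-\Phi(x)+K|x|^2/2$ is convex, and an integral of log-convex functions is log-convex. The density of $(\xi,\vartheta)$ given $R'$ therefore has the convexity required in Lemma S4. Compute $\Delta'$ and $\rho'$ conditionally on $R'$.

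Given $R$, the variable $\xi$ is an affine function of $V$, so $E\Delta'\le\bar\Delta$. By (S2), $\bar\rho_k\le K^{1/2}E|\rho'|$. By the Cauchy–Schwarz inequality, $E\rho'^2\le K^2$. The entries of $\omega$ are combinations of independent centred variables with coefficient vectors of norm at most one, so $E|\omega|^4\le C_0$ for a constant $C_0$ depending only on $\pi_0$. Lemma S4 with the Markov and Cauchy–Schwarz inequalities now gives
$$\bar\rho_k\le K^{1/2}\big\{\varepsilon+K(C_0/m+\bar\Delta/\delta')^{1/2}\big\}.$$
Take $\varepsilon$ small, then $m$ large, and then $\bar\Delta$ small. $\square$

### S3. Proof of Theorem 4

Conditioning on $\alpha_\gamma$ amounts to deleting those columns from $Z$. By (5), the second bound of Theorem 1 holds for every such design with the same constants.

Start from the empty set and repeatedly add the index $k$ with the largest current $\bar\rho_k$. Regress $V-E(V\mid R,\alpha_\gamma)$ linearly on $\alpha_k-E(\alpha_k\mid R,\alpha_\gamma)$, whose variance is at most $K$. This shows that
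$$\bar\Gamma_{\gamma\cup\{k\}}\preceq\bar\Gamma_\gamma-\bar c_k\bar c_k^T/K.$$
Each step thus lowers $\log\det\bar\Gamma_\gamma$ by at least $\max_k\bar\rho_k^2/K$. Throughout,
$$\sigma^2I_p\preceq\bar\Gamma_\gamma\preceq(\sigma^2+K\|M^TZ\|^2)I_p.$$
If the columns run out within $m$ steps, then $\bar\Delta_\gamma=0$. Otherwise one of the first $m$ sets has $\max_k\bar\rho_k^2\le(Kp/m)\log(1+K\|M^TZ\|^2/\sigma^2)$. Apply (3) and Theorem 1 to that set. $\square$

### S4. Proof of Proposition 1

If $\beta=\theta_0$, symmetry and (3) give $\max_k\bar\rho_k^2\le K/m$. Theorem 1 and Pinsker's inequality prove the first claim.

With the larger block, $R$ is pure noise and the method replaces each $\theta_k'+\epsilon_k$ by an $N(0,2)$ variable. In the approximate model, $\theta_1,\ldots,\theta_m$ are independent given $y_1,\ldots,y_m$. Their means are $\hat g(y_k)$, where $\hat g(t)=t+2f'(t)/f(t)$ and $f=\pi_0*N(0,2)$.

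Let $\pi_0$ have density $1+\varepsilon h$ with respect to $N(0,1)$, where $h$ is smooth, compactly supported and orthogonal to polynomials of degree at most two. For small $\varepsilon$, this prior is strongly log-concave and satisfies Assumption 1. Put $\tilde h(t)=Eh\{t/3+(2/3)^{1/2}\epsilon_0\}$. With respect to $N(0,3)$, the density $f$ is $1+\varepsilon\tilde h$, whereas the true density of $y_k$ is $1+2\varepsilon\tilde h+O(\varepsilon^2)$, uniformly. Both distributions are centred, and $\int\hat gf=0$. Hence
$$b=E\hat g(y_k)=2\varepsilon^2\int\tilde h\tilde h'\,dN(0,3)+O(\varepsilon^3).$$
The integral is continuous in $h\in L^2\{N(0,1)\}$. It equals $8/27$ when $h$ is the sum of the third and fourth monic Hermite polynomials. By approximation, we can choose $h$ and $\varepsilon$ so that $b>0$.

The approximate posterior of $\theta_0$ is proportional to $\pi_0(\theta_0)\hat f(y_0-\theta_0)$, where $\hat f$ is the approximate conditional density of $m^{-1/2}\sum_k\theta_k+\epsilon_0$. The mean of $\hat f$ is $bm^{1/2}+O_p(1)$. The second derivatives of $-\log\hat f$ and $-\log\pi_0$ lie between fixed positive constants, and $y_0=O_p(1)$. The approximate posterior therefore has bounded variance and is centred at a distance of order $m^{1/2}$ from zero. The exact posterior is tight in probability, because its average over the data is $\pi_0$. $\square$

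### S5. Proof of Proposition 2

Take four groups of $m$ coefficients. First suppose that $R=r$ confines them to the plane on which the groups take the values $t+a+s$, $t+a-s$, $t-a$ and $t-a$, where $a$ is fixed. Let $V=m^{1/2}s+\epsilon_0$. The posterior of $(t,s)$ is proportional to $e^{-mF}$, where
$$F(t,s)=2t^2+s^2-10\{\cos(t+a)\cos s+\cos(t-a)\}.$$

For $a=\pi$, we have $F(\pi,0)<0$, while $F\ge0$ wherever $\cos t\ge0$. Where $\cos t<0$, the minimum over $s$ is attained only at zero. The global minimizers are thus $(\pm t^*,0)$, where $t^*=5\sin t^*\in(\pi/2,\pi)$, and they are non-degenerate.

The function $F$ is even in $s$, and $F(t,0)$ is even in $t$. For $a\ne\pi$ close to $\pi$, there are therefore still exactly two global minimizers, of the form $(\pm t^*,0)$. Their curvatures in $s$ are $2+10\cos(a\pm t^*)$, which differ. By Laplace's method, $V$ converges in distribution to a mixture of two centred Gaussians with unequal variances. Pinsker's inequality gives $\liminf\Delta(r)>0$.

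On the other hand, $\operatorname{cov}(s,t)=0$ and $\operatorname{var}(s)=O(m^{-1})$. Hence $\rho_k(r)=O(m^{-1/2})$ and $\Lambda(r)=O(m^{-1})$.

To embed this in (1), define $s$ as half the difference between the means of the first two groups, and observe the constraints with noise. For fixed $m$, as the scale of $S^TZ$ tends to infinity, the posterior and its moments converge to those on the plane. A large enough scale for each $m$ preserves both conclusions. $\square$
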